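\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{thm-restate}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\genSL}{\mathrm{gen}_{\mathrm{SL}}}
\newcommand{\genRL}{\mathrm{gen}_{\mathrm{RL}}}

\title{OOD Generalization in Meta-Reinforcement Learning:\\ A Short Proof, and a Correction to the Supervised Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{liu2025} states an information-theoretic bound on the out-of-distribution (OOD) generalization error in two forms, one for meta-supervised learning and one for meta-reinforcement learning. We prove the reinforcement learning form at full strength from a single product of mean one and elementary bounds on the logarithm. No concentration inequality is needed. The supervised form cannot be proved as stated: we give two counterexamples with a zero-one loss. We repair it by adding one term, and show that both constants in the repaired bound are optimal.
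\end{abstract}

\section{Introduction}

A meta-learner uses $n$ training tasks to choose a parameter $\theta$ that governs how it adapts to later tasks. When the later tasks come from another environment, its training performance can mislead for two reasons: $\theta$ may overfit the sampled tasks, and the environments may differ. Following \citet{russo2016} and \citet{xu2017}, \citet{liu2025} measures the first effect by a mutual information, and measures the second by a Kullback--Leibler (KL) divergence. In the notation of Section~\ref{sec:setup}, Theorems~1 and~3 of that paper assert, respectively,
\begin{align}
\genSL &\le \sqrt{\frac{2\sigma^2\big(I(\theta,W_{1:n};Z_{1:n})+D(P_{Z_{1:n}}\|Q_{Z_{1:n}})\big)}{nm}}, \label{eq:SL}\\
\genRL &\le \sqrt{\frac{2\big(I(\theta,\phi_{1:n};\M_{1:n})+D(P_{\M_{1:n}}\|Q_{\M_{1:n}})\big)}{n(1-\gamma)^2}}. \label{eq:RL}
\end{align}
Inequality~\eqref{eq:SL} concerns supervised tasks with $m$ samples each and a $\sigma$-sub-Gaussian loss, and is introduced there as the main result. Inequality~\eqref{eq:RL} is its counterpart for meta-reinforcement learning (meta-RL), on which that paper's analysis of a gradient-based algorithm rests.

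Our aim is to prove these bounds as simply as possible. We achieve it for \eqref{eq:RL}. We do not prove \eqref{eq:SL}, because it is false. Our contributions are as follows.

\begin{itemize}
\item In Section~\ref{sec:counter}, we refute \eqref{eq:SL} for every $n\ge1$ and $m\ge2$. For $m\ge3$ it fails even without distribution shift.
\item In Section~\ref{sec:repair}, we keep the right-hand side of \eqref{eq:SL} and add one environment-level term. The resulting bound has a short proof and optimal constants.
\item In Section~\ref{sec:rl}, we prove \eqref{eq:RL}, with its stated constant and no added hypothesis, and in a somewhat stronger form. The usual argument estimates an exponential moment by Hoeffding's lemma. We use instead a product of linear factors whose mean is exactly one. The device comes from betting \citep{kelly1956}; the closest use we know is the logarithmic smoothing of \citet{sakhi2024}.
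\end{itemize}

Appendix~\ref{app:related} discusses earlier work. The proof of \eqref{eq:RL}, in Appendix~\ref{app:rl}, uses no lemma from this paper or any other.

\section{Problem Formulation}\label{sec:setup}

We use the two models of \citet{liu2025}.

\subsection{Preliminaries}

Spaces are standard Borel, functions are measurable, and logarithms are natural. The KL divergence is $D(P\|Q)=\E_P\log\frac{dP}{dQ}$ if $P\ll Q$, and $+\infty$ otherwise. The mutual information is $I(X;Y)=D(P_{X,Y}\|P_X\otimes P_Y)$. We call $X$ $\sigma$-sub-Gaussian if $\E e^{\lambda(X-\E X)}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$. An upper bound that contains an infinite quantity is read as $+\infty$. Integrals that define risks are assumed to converge absolutely, which is automatic for bounded losses.

To check hypotheses in Section~\ref{sec:sl}, we use Hoeffding's lemma: every random variable with values in $[0,1]$ is $\frac12$-sub-Gaussian \citep{hoeffding1963}.

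\subsection{Meta-Learning}

A task is a distribution of samples, and an environment is a distribution of tasks. An environment generates a dataset $Z=(S_1,\dots,S_m)$ by drawing a task and then $m$ independent samples from it. Let $P_Z$ and $Q_Z$ be the laws of $Z$ under the training environment $\cT$ and the test environment $\cU$. Put $P_{Z_{1:n}}=P_Z^{\otimes n}$ and $Q_{Z_{1:n}}=Q_Z^{\otimes n}$.

The meta-learner computes $\theta$, possibly at random, from $Z_{1:n}\sim P_{Z_{1:n}}$. The base learner is a kernel $P_{W|Z,\theta}$, and $W_i$ is its output on $(Z_i,\theta)$. For a loss $\ell$, write $L(w,Z)=\frac1m\sum_{j}\ell(w,S_j)$ and $L_\mu(w)=\E_{S\sim\mu}\ell(w,S)$. The empirical and population meta-risks are
\[
L_{Z_{1:n}}(\theta)=\frac1n\sum_{i=1}^n\E_{W\sim P_{W|Z_i,\theta}}L(W,Z_i),
\qquad
L_{\cU}(\theta)=\E_{\mu\sim\cU}\,\E_{Z\sim\mu^{\otimes m}}\,\E_{W\sim P_{W|Z,\theta}}L_\mu(W),
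\]
and $\genSL=\E[L_{Z_{1:n}}(\theta)-L_{\cU}(\theta)]$.

\subsection{Meta-Reinforcement Learning}

A task is now a Markov decision process (MDP) $\M$ with rewards in $[0,1]$, horizon $H$ and discount factor $\gamma\in[0,1]$. A policy $\pi$ has expected return $J(\pi,\M)=\E\sum_{j=0}^H\gamma^jr_j$. This lies in $[0,B]$, where $B=\sum_{j=0}^H\gamma^j\le1/(1-\gamma)$.

Put $P_{\M_{1:n}}=\cT^{\otimes n}$ and $Q_{\M_{1:n}}=\cU^{\otimes n}$. The meta-learner computes $\theta$ from $\M_{1:n}\sim P_{\M_{1:n}}$. Adaptation is a kernel $P_{\phi|\M,\theta}$ that returns the parameter of a policy $\pi_\phi$, and $\phi_i$ is its output on $(\M_i,\theta)$. In terms of the return after adaptation,
\[
v(\theta,\M)=\E_{\phi\sim P_{\phi|\M,\theta}}J(\pi_\phi,\M)\in[0,B],
\]
the empirical and population objectives are
\begin{equation}\label{eq:obj}
J_{\M_{1:n}}(\theta)=\frac1n\sum_{i=1}^n v(\theta,\M_i),
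\qquad
J_{\cU}(\theta)=\E_{\M\sim\cU}\,v(\theta,\M),
\end{equation}
and $\genRL=\E[J_{\M_{1:n}}(\theta)-J_{\cU}(\theta)]$.

\section{Out-of-Distribution Generalization in Meta-Learning}\label{sec:sl}

We first show that \eqref{eq:SL} fails, and then supply the term it lacks.

\subsection{Counterexamples to the Stated Bound}\label{sec:counter}

A loss with values in $\{0,1\}$ is $\frac12$-sub-Gaussian under every distribution. The examples below therefore satisfy the hypothesis of \eqref{eq:SL}, whichever distribution that hypothesis is taken to refer to.

\begin{restatable}{proposition}{propcounter}\label{prop:counter}
For all $n,m\ge1$ there are problems with a $\{0,1\}$-valued loss and $\genSL\ge\frac12$ of each of the following kinds.
\begin{enumerate}
\item[(i)] Each environment consists of one task, and the right-hand side of \eqref{eq:SL} with $\sigma=\frac12$ equals $\sqrt{(\log2)/(2m)}$. This is less than $\frac12$ for $m\ge2$.
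\item[(ii)] $\cT=\cU$, and the right-hand side of \eqref{eq:SL} with $\sigma=\frac12$ is at most $\sqrt{(\log2)/m}$. This is less than $\frac12$ for $m\ge3$.
\end{enumerate}
\end{restatable}

Replacing $\ell$ by $1-\ell$ changes the sign of $\genSL$, so the opposite sign convention does not help.

The examples expose two separate steps in the argument of \citet{liu2025}. First, the quantity called Term~(2) there evaluates a hypothesis adapted to a \emph{training} task on an independent test task. It is equated with $\E L_{\cU}(\theta)$, in which the hypothesis is adapted to the \emph{test} task. In example~(i) these two numbers are $2^{-1/m}$ and $\frac12$. Second, the average of all $nm$ losses is taken to be $\sigma/\sqrt{nm}$-sub-Gaussian. But the samples in a dataset are independent only given the task, and in example~(ii) they all coincide.

\subsection{A Corrected Bound via Mutual Information}\label{sec:repair}

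Draw $\mu\sim\cU$ and $Z\sim\mu^{\otimes m}$. Define the posterior risk of a fixed hypothesis, and that of the base learner, by
\[
h(w,z)=\E[L_\mu(w)\mid Z=z],
\qquad
g(\theta,z)=\E_{W\sim P_{W|z,\theta}}\,h(W,z).
\]

\begin{restatable}{theorem}{thmsl}\label{thm:sl}
Suppose that $\ell(w,S)$ is $\sigma$-sub-Gaussian under $S\sim\mu$ for every $w$ and $\cU$-almost every $\mu$, and that $g(\theta,Z)$ is $\eta$-sub-Gaussian under $Z\sim Q_Z$ for every fixed $\theta$. Then, with $\mathsf D=D(P_{Z_{1:n}}\|Q_{Z_{1:n}})$,
\[
|\genSL|\le
\sqrt{\frac{2\sigma^2\big(I(\theta,W_{1:n};Z_{1:n})+\mathsf D\big)}{nm}}
+\sqrt{\frac{2\eta^2\big(I(\theta;Z_{1:n})+\mathsf D\big)}{n}}.
\]
For every $n$ and $m$, neither constant $2$ can be decreased.
\end{restatable}

For a loss in $[0,1]$, both hypotheses hold with $\sigma=\eta=\frac12$. The first term is exactly the right-hand side of \eqref{eq:SL}, so \eqref{eq:SL} is valid whenever the second term vanishes. The second term reflects the fact that only $n$ tasks are seen, however many samples each one provides.

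A second parameter such as $\eta$ is unavoidable when the loss is only assumed sub-Gaussian for each fixed $w$. Indeed, replace the loss in example~(i) by $\ell(w,x)=cw$. Then $\sigma=0$ and the information terms are unchanged, while $\genSL=c/2$ is arbitrary.

\section{Out-of-Distribution Generalization in Meta-Reinforcement Learning}\label{sec:rl}

The argument for \eqref{eq:RL} in \citet{liu2025} treats its Term~(2) in the same way, and so has the same gap. For instance, take one-step tasks with two actions, where one uniformly chosen action pays $1$ and the other pays $0$. A perfectly adapted policy earns $1$ on its own task and $\frac12$ on an independent one. The inequality is nevertheless true.

\begin{restatable}{theorem}{thmrl}\label{thm:rl}
Let $Y$ be either $(\theta,\phi_{1:n})$ or $\theta$, and put
\[
K=I(Y;\M_{1:n})+D(P_{\M_{1:n}}\|Q_{\M_{1:n}}),
\qquad
V=\frac1n\sum_{i=1}^n\E\big[v(\theta,\M_i)^2\big].
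\]
Then
\[
\genRL\le\sqrt{\frac{2VK}{n}}\le\sqrt{\frac{2K}{n(1-\gamma)^2}}.
\]
\end{restatable}

The choice $Y=(\theta,\phi_{1:n})$ gives \eqref{eq:RL}. The choice $Y=\theta$ shows that the information carried by the adapted policies can be dropped from the bound. The first inequality also replaces $(1-\gamma)^{-2}$ by the second moment of the training returns, and it remains meaningful at $\gamma=1$.

The proof uses one object,
\[
T=\prod_{i=1}^n\frac{1+\lambda\,v(\theta,\M_i)}{1+\lambda\,J_{\cU}(\theta)}.
\]
On fresh test tasks, each factor has mean one by the definition of $J_{\cU}$. Hence $\E\log T\le K$ on the training tasks. Expanding the logarithm shows that $\E\log T\ge n(\lambda\,\genRL-\lambda^2V/2)$, and it remains to choose $\lambda$.

The shortest correct derivations of \eqref{eq:RL} that we know from earlier work also start by averaging over the base learner, as \citet{jose2022} do. One then runs the argument of \citet{xu2017} under distribution shift \citep{wu2020}. This needs a change of measure, Hoeffding's lemma, and the sub-Gaussian bound for an independent sum. Alternatively, one combines Pinsker's inequality for each task with the superadditivity of mutual information and Jensen's inequality \citep{bu2020,rodriguez2021}. These routes are already short once their lemmas are granted. What we save is the concentration step: no moment generating function or total variation distance is estimated, and no information term is split over tasks. The earlier routes do give the constant $B\sqrt{K/(2n)}$, which is better than \eqref{eq:RL} requires. The remark in Appendix~\ref{app:rl} shows how the same product $T$ yields it too.

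\section{Conclusion}

The OOD bound of \citet{liu2025} for meta-RL follows from one product of mean one and elementary bounds on the logarithm. The corresponding supervised bound is false as stated. It becomes true, with optimal constants, once a term is added for the variation of risk across test datasets.

\appendix

\section{Related Work}\label{app:related}

\paragraph{Generalization Bounds for Meta-Learning.}
The closest earlier work on shifted task environments is \citet{jose2022}, which builds on \citet{jose2021}. From those papers we take the averaging over the base learner and the division of the error into an environment-level part and a within-task part. Their within-task part is evaluated on a test task. In Theorem~\ref{thm:sl} we divide the error at the posterior risk $h$ instead, which preserves the training-time quantity in \eqref{eq:SL}. The case $\cT=\cU$ of \eqref{eq:SL} goes back to \citet[Theorem~5.1]{chen2021}, and Proposition~\ref{prop:counter}(ii) contradicts that statement as well. We are not aware of an earlier counterexample to either.

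\paragraph{Information-Theoretic Generalization Bounds.}
Lemma~\ref{lem:dec} is the decoupling estimate of \citet{russo2016} and \citet{xu2017}, with the shift term of \citet{wu2020}. The change of measure used in its proof and in Appendix~\ref{app:rl} is Gibbs' inequality, equivalently the easy half of the Donsker--Varadhan formula. Working directly with the density follows \citet{hellstrom2020}.

\paragraph{Linear Factors and Nonnegative Variables.}
A product of nonnegative factors of mean one is the wealth of a gambler in a fair game \citep{kelly1956}, and \citet{jang2023} derive PAC-Bayes bounds from such products. For off-policy evaluation, \citet{sakhi2024} prove concentration and PAC-Bayes bounds for averages of $\log(1+\lambda x)$ with $x\ge0$. They also obtain a high-probability bound in terms of the empirical second moment. Theorem~\ref{thm:rl} is an in-expectation analogue of that bound under environment shift. Second moments also replace Hoeffding's lemma in lower-tail estimates for nonnegative variables; see \citet{maurer2003} and \citet[Appendix~E]{rivasplata2020}. We claim no novelty for these devices, only for their use as a direct proof of \eqref{eq:RL}.

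\section{Supporting Lemma}

The following standard fact is used only for Theorem~\ref{thm:sl}.

\begin{lemma}\label{lem:dec}
Let $X,Y$ be random variables and $Q$ a probability measure with $K=I(Y;X)+D(P_X\|Q)<\infty$. Suppose that $c\ge0$ and $\int e^{\lambda F(x,y)}\,Q(dx)\le e^{c\lambda^2/2}$ for all $y$ and all real $\lambda$. Then $|\E F(X,Y)|\le\sqrt{2cK}$.
\end{lemma}

\begin{proof}
The function $A=\frac{dP_{X,Y}}{d(P_X\otimes P_Y)}\cdot\frac{dP_X}{dQ}$ is the density of $P_{X,Y}$ with respect to $Q\otimes P_Y$, and $\E\log A=K$. For $T=e^{\lambda F-c\lambda^2/2}$ we have $\E[T/A]=\int_{\{A>0\}}T\,d(Q\otimes P_Y)\le1$. Since $\log u\le u-1$,
\[
\lambda F-c\lambda^2/2\le\log A+T/A-1\quad\text{almost surely.}
\]
The right-hand side is integrable, with mean at most $K$. Using both signs of $\lambda$, we find that $F$ is integrable and $|\E F|\le\inf_{\lambda>0}(K/\lambda+c\lambda/2)=\sqrt{2cK}$.
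\end{proof}

\section{Proofs for Section~\ref{sec:sl}}

\subsection{Proof of Proposition~\ref{prop:counter}}

\propcounter*

\begin{proof}
(i) Let samples and hypotheses be bits, and let $\ell(w,x)=\mathbf 1\{w=x\}$. The only training task is $\mathrm{Bernoulli}(1)$ and the only test task is $\mathrm{Bernoulli}(2^{-1/m})$. Let $\theta$ be constant, and let the base learner output $W=S_1S_2\cdots S_m$.

In training, all samples and hypotheses equal $1$. So the empirical meta-risk is $1$ and the mutual information is $0$. The all-ones array has probability $2^{-n}$ under $Q_{Z_{1:n}}$, so the divergence is $n\log2$. At test time, $W$ is a fair bit independent of the fresh sample, so $L_{\cU}(\theta)=\frac12$. Thus $\genSL=\frac12$, while the right-hand side of \eqref{eq:SL} is $\sqrt{(\log2)/(2m)}$.

(ii) Let $\cT=\cU$ be uniform on the point masses $\delta_1,\dots,\delta_{2n}$. Let $\theta\subseteq\{1,\dots,2n\}$ be the set of values seen in training, so that $|\theta|\le n$. The base learner outputs $W=\theta$, and $\ell(w,x)=\mathbf 1\{x\in w\}$.

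The empirical meta-risk is $1$ and $L_{\cU}(\theta)=|\theta|/(2n)\le\frac12$, so $\genSL\ge\frac12$. The divergence is $0$. The variable $(\theta,W_{1:n})$ takes at most $2^{2n}$ values, so the mutual information is at most $2n\log2$. Hence the right-hand side of \eqref{eq:SL} is at most $\sqrt{(\log2)/m}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sl}}

\thmsl*

\begin{proof}
We may assume that the right-hand side is finite. Since $\E[h(W_i,Z_i)\mid\theta,Z_i]=g(\theta,Z_i)$, we have $\genSL=\E F_1+\E F_2$, where
\[
F_1=\frac1n\sum_{i=1}^n\big(L(W_i,Z_i)-h(W_i,Z_i)\big),
\qquad
F_2=\frac1n\sum_{i=1}^n\big(g(\theta,Z_i)-L_{\cU}(\theta)\big).
\]
We apply Lemma~\ref{lem:dec} to each, with $X=Z_{1:n}$ and $Q=Q_Z^{\otimes n}$.

For $F_1$, fix $w$ and draw $\mu\sim\cU$ and $Z\sim\mu^{\otimes m}$. Then $L(w,Z)-h(w,Z)=\E[L(w,Z)-L_\mu(w)\mid Z]$. By Jensen's inequality, and then by the independence of the samples given $\mu$,
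\[
\E\, e^{t(L(w,Z)-h(w,Z))}\le\E\, e^{t(L(w,Z)-L_\mu(w))}\le e^{t^2\sigma^2/(2m)}\qquad(t\in\mathbb R).
\]
Multiplying $n$ such bounds with $t=\lambda/n$ shows that the lemma applies with $Y=(\theta,W_{1:n})$ and $c=\sigma^2/(nm)$.

For $F_2$, fix $\theta$. At test time, $W$ and $\mu$ are independent given $Z$, so $\E_{Z\sim Q_Z}\,g(\theta,Z)=L_{\cU}(\theta)$. Under $Q$, the summands of $F_2$ are therefore independent, centered and $\eta$-sub-Gaussian. The lemma applies with $Y=\theta$ and $c=\eta^2/n$. Adding the two estimates proves the bound.

For optimality, let $\theta$ and $W$ be constant and let $\ell(w,x)=x$. First take the single training task $\mathcal N(1,1)$ and the single test task $\mathcal N(0,1)$. Then $\sigma=1$, $\eta=0$ and $\mathsf D=nm/2$. The second term vanishes, and the first equals $1=\genSL$.

Next take the tasks $\delta_0$ and $\delta_1$, where $\delta_1$ has probability $\frac12+\varepsilon$ under $\cT$ and $\frac12$ under $\cU$. Then $\sigma=0$, $\eta=\frac12$, $\genSL=\varepsilon$ and $\mathsf D=n(2\varepsilon^2+O(\varepsilon^4))$. The first term vanishes, and the second is $\varepsilon+O(\varepsilon^3)$ as $\varepsilon\downarrow0$.
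\end{proof}

\section{Proofs for Section~\ref{sec:rl}}\label{app:rl}

\subsection{Proof of Theorem~\ref{thm:rl}}

\thmrl*

\begin{proof}
We may assume that $K<\infty$ and $\genRL>0$, so that $V>0$. Let $R=P_Y\otimes\cU^{\otimes n}$. The law of $(Y,\M_{1:n})$ has density
\[
A=\frac{dP_{Y,\M_{1:n}}}{d(P_Y\otimes P_{\M_{1:n}})}\cdot\frac{dP_{\M_{1:n}}}{dQ_{\M_{1:n}}}
\]
with respect to $R$, and $\E\log A=K$. For $\lambda\ge0$, let
\[
T=\prod_{i=1}^n\frac{1+\lambda\,v(\theta,\M_i)}{1+\lambda\,J_{\cU}(\theta)}.
\]
Under $R$ and given $Y$, the factors are independent and have mean one by \eqref{eq:obj}. Hence $\E[T/A]=\int_{\{A>0\}}T\,dR\le1$.

For $x\ge0$ we have $x-x^2/2\le\log(1+x)\le x$, by integrating $1-x\le\frac1{1+x}\le1$. Apply the lower bound to the numerators of $T$ and the upper bound to the denominators, and then use $\log u\le u-1$:
\begin{equation}\label{eq:chain}
n\Big(\lambda\,\genRL-\frac{\lambda^2V}{2}\Big)-K\;\le\;\E\log\frac TA\;\le\;\E\,\frac TA-1\;\le\;0.
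\end{equation}
Taking $\lambda=\genRL/V$ gives $\genRL^2\le2VK/n$. Finally, $V\le B^2\le(1-\gamma)^{-2}$.
\end{proof}

\paragraph{Remark (not needed for the theorem).}
Put $p=\E J_{\M_{1:n}}(\theta)/B$ and $q=\E J_{\cU}(\theta)/B$, and suppose that $0<q\le p<1$. Concavity gives $\log(1+\lambda v)\ge(v/B)\log(1+\lambda B)$ for $v\in[0,B]$, and also $\E\log(1+\lambda J_{\cU}(\theta))\le\log(1+\lambda Bq)$. The last two inequalities in \eqref{eq:chain} say that $\E\log T\le K$, so
\[
p\log(1+\lambda B)-\log(1+\lambda Bq)\le K/n.
\]
At $1+\lambda B=\frac{p(1-q)}{q(1-p)}$, the left-hand side is the KL divergence from $\mathrm{Bernoulli}(p)$ to $\mathrm{Bernoulli}(q)$. This is the binary KL form familiar from PAC-Bayes theory \citep{maurer2004,catoni2007}. By Pinsker's inequality this divergence is at least $2(p-q)^2$, which gives $\genRL\le B\sqrt{K/(2n)}$.

\end{document}
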